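# Causal Graph and Effect Identification with Endogenous Variables and Light-tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Miao (2024) showed that a light-tailed error can identify the effect of an endogenous exposure without auxiliary variables, when the causal direction is known and the error is additive. We show that light tails also identify the causal structure. We study recursive equations with arbitrary continuous structural functions and possibly unknown link functions. All errors may be dependent, through confounding or selection, provided their local odds ratios have some finite, unknown bound. Apart from an explicit linear–normal exception, the entire causal graph is identified. An equation is then identified if and only if its link is known or its structural function is unbounded. For causal additive models, including linear models, we give a necessary and sufficient condition for identification. We also construct a strongly consistent estimator for models with known links.

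## 1 Introduction

Endogeneity obstructs two tasks in an observational study: measuring an effect, and deciding which variable is the cause. Functional causal models solve the second task when the errors are independent. The main examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009; Peters et al., 2014) and post-nonlinear models (Zhang and Hyvärinen, 2009). Unmeasured confounding and selection destroy this independence. For the first task, Wang and Miao (2024) found a route that needs neither independence nor instruments. Under a bounded density ratio, endogeneity can reweight a light tail but cannot translate it, so extreme conditional quantiles reveal the effect. They take the causal direction as given, and they ask whether extremes can also identify nonseparable models.

This paper shows that light tails determine the graph as well as the effects. We allow every pair of variables to be confounded, including a cause and its own effect, and we allow selection on all variables. The structural functions need only be continuous. With additive errors, the whole model is identified if each function is nonlinear in each of its arguments, or if no error has tails of normal type. The result extends to unknown links, which answers the question of Wang and Miao for transformation models. For causal additive models we find the only obstruction: a linear edge between two variables with nearly normal errors, joined by no other directed path. These results hold for every model satisfying the assumptions, not just for generic ones.

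The usual proofs for nonlinear models differentiate an exact factorization of the density. Under endogeneity there is no exact factorization. We instead show that two opposite causal explanations produce two flows on the real line, that light tails force these flows to generate locally a product of two abelian groups, and that this is possible only for affine functions. Section 2 states the identification results and Section 3 treats estimation. All proofs are in the Appendix.

## 2 Identification with Light-Tailed Errors

Suppose $X=(X_1,\dots,X_d)\in\mathbb R^d$ satisfies
$$
h_j(X_j)=f_j(X_{\mathrm{pa}(j)})+\epsilon_j,\qquad j=1,\dots,d, \tag{1}
$$
where $\mathrm{pa}(j)$ is the parent set of $j$ in an unknown directed acyclic graph $G$. Each $f_j$ is continuous, satisfies $f_j(0)=0$, and depends on each of its arguments. Each *link* $h_j$ is a continuously differentiable bijection of $\mathbb R$ with positive derivative.

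For each variable, the link is declared either unknown or known. A known link is taken to be the identity. If all links are known, (1) is a system of additive structural equations. If $h_j$ is unknown, the equation for $X_j$ is nonseparable, and $X_j$ itself may be heavy-tailed.

We assume that the joint density $p_\epsilon$ of the errors and its marginals $p_j$ are positive and continuous. Write
$$
\psi_j=-\log p_j,\qquad \rho(e)=\log\frac{p_\epsilon(e)}{\prod_j p_j(e_j)},
$$
and let $\|\cdot\|$ be the $\ell^1$ norm.

**Assumption 1** (Light-tailedness). For every $j$ and $\Delta>0$, we have $p_j(t+\Delta)=o\{p_j(t)\}$ and $p_j(-t-\Delta)=o\{p_j(-t)\}$ as $t\to\infty$.

**Assumption 2** (Bounded local odds ratios). For some finite $\Gamma$ and all $e,e'$,
$$
|\rho(e)-\rho(e')|\le \Gamma(1+\|e-e'\|). \tag{2}
$$

We call a continuous function *moderate* if it satisfies (2) for some $\Gamma$. We call a continuous $\psi:\mathbb R\to\mathbb R$ *steep* if $\psi(t+\Delta)-\psi(t)$ and $\psi(-t-\Delta)-\psi(-t)$ tend to infinity as $t\to\infty$, for every $\Delta>0$. The assumptions say that each $\psi_j$ is steep and $\rho$ is moderate.

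Assumption 1 is a two-sided density version of the tail condition of Wang and Miao. It covers densities proportional to $\exp(-|t|^a)$ with $a>1$ and finite normal mixtures. It requires neither log-concavity nor regular variation.

Assumption 2 says that the other errors can change the odds of $\epsilon_j=t$ against $\epsilon_j=t'$ by at most a fixed factor when $|t-t'|\le1$. It is in the spirit of the sensitivity model of Rosenbaum (1989) for doses, but $\Gamma$ need not be known or small. For an exposure and an outcome, the uniform density-ratio condition of Wang and Miao (their Assumption 3) is the special case of bounded $\rho$.

**Example 1** (Unmeasured confounder). Let the errors be independent given a confounder $U$ of any dimension, with conditional densities $q_j(t)\exp\{\rho_j(t,u)\}$. Both assumptions hold if $-\log q_j$ is steep and the functions $\rho_j(\cdot,u)$ are moderate with a common constant. Bounded $\rho_j$ gives a marginal sensitivity model of the kind used by Tan (2006).

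Another case is $\epsilon_j=V_j+\eta_j$, where $V$ is any bounded random vector and the $\eta_j$ are independent normal variables, independent of $V$. This is the main simulation design of Wang and Miao.

**Example 2** (Selection bias). Let the population satisfy both assumptions, and let a unit be sampled with probability $\pi(X)$. The assumptions hold among the sampled units if $\pi$ is continuous and bounded away from zero. They also hold if $\pi$ is a linear logistic function, the links are known and the $f_j$ are Lipschitz.

A *competitor* is any model of the form (1), with the same declared links, that satisfies Assumptions 1 and 2 and generates the same law of $X$. We mark its components by tildes. The graph is identified if $\tilde G=G$ for every competitor. Equation $j$ is identified if every competitor has $(\tilde h_j,\tilde f_j)=(ch_j+c',cf_j)$ for some constants $c>0$ and $c'$. For a known link this means $\tilde f_j=f_j$.

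Suppose one model explains $y$ by $f(x)$ and another explains $x$ by $g(y)$. Comparing the log density at $(x,y)$ and $(x',y)$ removes the unknown dependence between the errors, up to a bounded term. The next proposition shows how restrictive the remaining relation is.

**Proposition 1.** *Let $f,g$ be increasing homeomorphisms of $\mathbb R$, let $\psi$ be steep, and let $\varphi$ be any real function. Suppose that, for every compact $K\subset\mathbb R$,*
$$
\psi\{y-f(x)\}-\psi\{y-f(x')\}-\varphi\{x-g(y)\}+\varphi\{x'-g(y)\} \tag{3}
$$
*is bounded over $x,x'\in K$ and $y\ge0$. Then $f$ is affine.*

For illustration, take $\psi(t)=\varphi(t)=t^2/2$. Then $y\{f(x)-f(x')\}-g(y)(x-x')$ is bounded in $y$. Dividing by $y$ and letting $y\to\infty$ shows that all chords of $f$ have the same slope. Proposition 1 reaches this conclusion with no information about the form of the tails.

Call an edge $m\to j$ *critical* if both of the following hold.

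1. The error $\epsilon_j$ has tails of normal type: $\psi_j(t)/t^2$ has a finite positive limit as $|t|\to\infty$.
2. We have $f_j=a\,h(x_m)+a_0$, where the functions $a,a_0$ do not depend on $x_m$ and $h$ is a link allowed for $X_m$.

When the link of $X_m$ is known, the second condition says that $f_j$ is affine in $x_m$ for all values of its other arguments.

**Theorem 1.** *Under model (1) and Assumptions 1 and 2, suppose no edge is critical.*

*(i) The graph $G$ is identified.*

*(ii) For each $j$ with a parent, equation $j$ is identified if and only if $h_j$ is known or $f_j$ is unbounded.*

*If a causal order is known and competitors must respect it, (i) and (ii) hold even in the presence of critical edges.*

The condition on critical edges concerns only the true model. A competitor may have critical edges, different tails and a different $\Gamma$.

Once the equations of all variables with parents are identified, so are each unit's outcomes under any intervention. For example, if $h(Y)=f(Z)+\epsilon$, the outcome under exposure level $z$ is $h^{-1}\{h(Y)-f(Z)+f(z)\}$. All average and quantile effects in the sampled population are therefore identified.

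We next give an exact criterion for causal additive models (Bühlmann et al., 2014). Call $\epsilon_j$ *nearly normal* if $\psi_j(t)-t^2/(2\sigma_j^2)$ is moderate for some $\sigma_j>0$. A normal variable plus an independent bounded variable is nearly normal.

**Theorem 2.** *Under model (1) and Assumptions 1 and 2, suppose all links are known and $f_j=\sum_{m\in\mathrm{pa}(j)}f_{jm}(x_m)$ with $f_{jm}(0)=0$. The graph and all the functions $f_j$ are identified if and only if there is no edge $m\to j$ such that*

*(a) $f_{jm}$ is linear;*

*(b) $\epsilon_m$ and $\epsilon_j$ are both nearly normal; and*

*(c) there is no other directed path from $m$ to $j$.*

*Every edge satisfying (a)–(c) is reversed in some competitor.*

Competitors in Theorem 2 need not be additive across parents. The theorem covers every two-variable model with known links: the direction of an edge is identified unless the effect is linear and both errors are nearly normal. It also shows that a linear model with at most one nearly normal error is identified. This is the counterpart under endogeneity of the theorem of Shimizu et al. (2006).

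Earlier results with hidden variables use other restrictions; see Ni (2026) for a review. Wang and Drton (2023) and Ashman et al. (2023) exclude confounding between a parent and its child. Maeda and Shimizu (2021) leave such pairs unoriented, and Pham et al. (2025) resolve some of them using the surrounding graph. In linear models, Salehkaleybar et al. (2020) recover ancestral relations from non-Gaussianity, and Gnecco et al. (2021) recover a causal order from heavy tails. Bodik and Thams (2026) identify effects using heavy-tailed proxies. Zhang et al. (2016) and Qiu et al. (2026) study outcome-dependent and hard selection, respectively.

The closest result on graphs is that of Li et al. (2024), who obtain generic identification for correlated Gaussian errors and functions of sublinear growth. Their error class and ours are not nested. To our knowledge, Theorem 1 is the first to allow confounding of every pair together with nonparametric errors, unrestricted growth and unknown links. Our induction over sinks and the choice of a last child follow Peters et al. (2014). For independent Gaussian errors, the reversal of linear edges was studied by Rothenhäusler et al. (2018).

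**Remark 1.** Assumption 1 cannot be relaxed to exponential tails. Let $X$ have independent logistic coordinates. For any graph and any Lipschitz $f_j$, the residuals $X_j-f_j(X_{\mathrm{pa}(j)})$ have Lipschitz joint and marginal log densities. Thus Assumption 2 holds for all these models at once.

**Remark 2.** The pointwise density-ratio condition of Wang and Miao (their Assumption 2) does not identify direction. Let $c(t)=\max\{-1,\min(1,t)\}$, and let $(X,Y)$ have density proportional to
$$
\exp[-\{y-c(x)\}^2/2-\{x-c(y)\}^2/2].
$$
With $\epsilon=Y-c(X)$, the density of $(X,\epsilon)$ is proportional to $\exp[-e^2/2-\{x-b(x,e)\}^2/2]$, where $|b|\le1$. Hence $p(e\mid x)/p(e)$ is bounded above and away from zero for each $x$. Both $X$ and $\epsilon$ are nearly normal. By symmetry, the reverse model $X=c(Y)+\epsilon'$ has the same properties.

## 3 Estimation

We now assume that all links are known, and show that the model can be learned without a bound on $\Gamma$.

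For an integer $k\ge1$ and an acyclic graph $G'$, let $\mathcal M(k,G')$ consist of the models whose graph is contained in $G'$ and whose error density can be written as $\exp\{\rho(e)-\sum_j\psi_j(e_j)\}$ with the following properties.

1. Each of $f_j,\psi_j,\rho$ has absolute value at most $k$ at the origin, and Lipschitz constant at most $k\exp(R^k)$ on the ball of radius $R$, for all $R\ge1$.
2. Inequality (2) holds with $\Gamma=k$.
3. For $t\ge k$ and $\Delta>0$, we have $\psi_j\{\pm(t+\Delta)\}-\psi_j(\pm t)\ge k^{-1}\Delta\log t-k$.

Here $e^{-\psi_j}$ need not be the marginal density.

**Condition 1.** The true model belongs to $\mathcal M(k,G)$ for some $k$.

This holds, for example, for polynomial $f_j$ and the normal errors with a bounded confounder in Example 1.

Let $F_n$ be the empirical distribution function of $n$ independent observations of $X$. The estimator is constructed in two steps.

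- List the pairs $(k,G')$ by increasing $k$ and, within each $k$, by increasing number of edges.
- Take the first pair for which some model in $\mathcal M(k,G')$ has a distribution function within $n^{-1/2}\log n$ of $F_n$ in supremum norm. Let $\hat G=G'$, and let $\hat f_j$ be the functions of any such model.

**Theorem 3.** *Suppose Condition 1 holds and the graph and functions are identified, as under Theorem 1 or the criterion of Theorem 2. With probability one, $\hat G=G$ for all large $n$, and $\hat f_j\to f_j$ uniformly on compact sets for every $j$.*

Searching through countably many closed models is an idea of Dembo and Peres (1994). The consistency cannot be uniform. Mixtures of a continuous compactly supported density with a standard normal density satisfy both assumptions, and they are dense in total variation among all densities. Hence any fixed graph and functions can approximate any density of $X$.

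## 4 Discussion

For light-tailed errors, the independence assumption of functional causal models can be replaced by an unknown bound on local odds ratios. The obstruction that remains is linearity combined with normal tails.

The results have limits. They concern continuous errors with full support, and Assumption 2 excludes correlated jointly normal errors. Outside the class of Theorem 2, the absence of critical edges is sufficient but is not claimed to be necessary. The estimator of Section 3 shows that consistent learning is possible, but it is not a practical algorithm, and we give no rate for it.

# Appendix

## A Preliminary Lemmas

Write $\Delta_s\psi(t)=\psi(t+s)-\psi(t)$. The constant $C$ may change from line to line.

**Lemma 1.** *If $\psi$ is steep and $\delta>0$, then $\inf_{s\ge\delta}\Delta_s\psi(t)\to\infty$ as $t\to\infty$. Also, $\psi(t)/|t|\to\infty$ as $|t|\to\infty$.*

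*Proof.* Fix $M>0$. The closed sets $\{s\in[\delta/4,\delta/2]:\Delta_s\psi(t)\ge M\text{ for all }t\ge n\}$, $n\ge1$, cover $[\delta/4,\delta/2]$. By Baire's theorem, one of them contains a nondegenerate interval $J$. Every $s\in[\delta,2\delta]$ is the sum of a point of $J$ and a point of a fixed finite set of positive numbers. Hence $\Delta_s\psi(t)\ge M$ for all such $s$ once $t$ is large. Every $s\ge\delta$ is a sum of numbers in $[\delta,2\delta]$, which gives the first claim. Summing unit increments in each tail gives the second. ∎

**Lemma 2.** *Suppose a density equals $\exp\{\rho(e)-\sum_j\psi_j(e_j)\}$ for some moderate $\rho$ and steep $\psi_j$. Then it satisfies Assumptions 1 and 2, and so does each of its marginals.*

*Proof.* By Lemma 1 and dominated convergence, $\log\int\exp\{\rho(e)-\psi_k(e_k)\}\,de_k$ is finite and continuous in the other coordinates. It satisfies (2) with the same constant as $\rho$. Thus every marginal has the stated form. In particular, $-\log p_j-\psi_j$ is moderate. It follows that $-\log p_j$ is steep and that $\log(p_\epsilon/\prod_j p_j)$ is moderate. ∎

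## B Proofs

### B.1 Proofs of Examples 1 and 2

In Example 1, the joint density is $\prod_jq_j(e_j)\,E\exp\{\sum_j\rho_j(e_j,U)\}$. Normalization of the conditional densities implies that $\rho_j(0,u)$ is bounded in $u$. The logarithm of the expectation is therefore continuous, by dominated convergence, and it satisfies (2). Lemma 2 applies. For $\eta_j\sim N(0,\sigma_j^2)$, let $q_j$ be its density and take $\rho_j(t,v)=(tv_j-v_j^2/2)/\sigma_j^2$.

In Example 2, selection adds $\log\pi\{x(e)\}$ and a constant to the log density of the errors, where $x(e)$ solves (1). This term is continuous and bounded in the first case and Lipschitz in the second. Lemma 2 applies again. ∎

### B.2 Proof of Proposition 1

Define two flows, each acting on both the $x$-line and the $y$-line:
$$
\alpha_s:\quad x\mapsto f^{-1}\{f(x)+s\},\qquad y\mapsto y+s;
$$
$$
\beta_t:\quad x\mapsto x+t,\qquad y\mapsto g^{-1}\{g(y)+t\}.
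$$
A *word* $w$ is a finite composition of these maps. Write $S_w$ for its action on $x$ and $T_w$ for its action on $y$. Both are increasing homeomorphisms. A *path of words* has a fixed pattern of letters, with parameters that are continuous in $\tau\in[0,1]$. A word is *crossing* if $S_w(x)-x$ takes both positive and negative values.

Put $Q(x,x';y)=\psi\{y-f(x)\}-\psi\{y-f(x')\}$. This function is invariant under $\alpha_s$, while $\varphi\{x-g(y)\}-\varphi\{x'-g(y)\}$ is invariant under $\beta_t$. Along a path of words, all intermediate images of given points $x,x'$ stay in a compact set, and all intermediate images of $y$ tend uniformly to infinity as $y\to\infty$. Applying the bound on (3) letter by letter gives
$$
Q(S_wx,S_wx';T_wy)-Q(x,x';y)=O(1)\qquad(y\to\infty), \tag{4}
$$
uniformly along the path.

**Step 1. No path of crossing words joins a word to its inverse.**

Suppose $w_\tau$ is such a path. For any $y$, the numbers $T_{w_0}y-y$ and $T_{w_0}^{-1}y-y$ have opposite signs or both vanish. By continuity, for each integer $n$ there is $\tau_n$ with $T_{w_{\tau_n}}n=n$.

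Pass to a subsequence with $\tau_n\to\tau_*$, and write $S_n=S_{w_{\tau_n}}$. Since $w_{\tau_*}$ is crossing, there are points $p,q$ and $\delta>0$ such that, for large $n$,
$$
f(S_np)\ge f(p)+\delta,\qquad f(S_nq)\le f(q)-\delta .
$$
By (4), the sum
$$
\big[\psi\{n-f(p)\}-\psi\{n-f(S_np)\}\big]+\big[\psi\{n-f(S_nq)\}-\psi\{n-f(q)\}\big]
$$
is bounded. Both brackets tend to $+\infty$ by Lemma 1, a contradiction.

From now on, suppose $f$ is not affine. Let $\mathcal A=\{\alpha_s\}$ and $\mathcal B=\{\beta_t\}$, viewed as abelian groups acting on the $x$-line. Some $\alpha_{s_0}$ is not a translation of that line. Otherwise $f^{-1}(u+s)-f^{-1}(u)$ would not depend on $u$, and $f$ would be affine. Choose $t_0$ so that $\beta_{-t_0}\alpha_{s_0}$ is crossing.

**Step 2. There is $\eta>0$ such that every three-letter word $w$ with parameters in $(-\eta,\eta)$ satisfies $S_w\in\mathcal B\mathcal A\cap\mathcal A\mathcal B$.**

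By continuity, we can choose $\eta$ so that neither $S_w\alpha_{s_0}$ nor $S_w\alpha_{-s_0}$ is a translation for any such $w$. Suppose $S_w\notin\mathcal B\mathcal A$. Then $S_w\alpha_\sigma$ is not a translation for any $\sigma$.

Let $w^{(r)}$ be $w$ with all parameters multiplied by $r$. Concatenate the four paths
$$
w^{(r)}\alpha_{s_0}\ \ (r:0\to1),\qquad w\alpha_\sigma\ \ (\sigma:s_0\to-s_0),
$$
$$
w^{(r)}\alpha_{-s_0}\ \ (r:1\to0),\qquad \alpha_{-s_0}\beta_t\ \ (t:0\to t_0).
$$
This gives a path $z_\tau$ from $\alpha_{s_0}$ to $\alpha_{-s_0}\beta_{t_0}$ along which $S_{z_\tau}$ is never a translation.

For each $\tau$, the numbers $c$ for which $\beta_{-c}z_\tau$ is crossing form a nonempty open interval. A number that works at $\tau$ also works near $\tau$. The number $t_0$ works at $\tau=0$, and $0$ works at $\tau=1$ because the inverse of a crossing word is crossing. A partition of unity gives a continuous choice $c(\tau)$ with these end values. Then $\beta_{-c(\tau)}z_\tau$ is a path of crossing words from $\beta_{-t_0}\alpha_{s_0}$ to its inverse, contradicting Step 1.

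Thus $S_w\in\mathcal B\mathcal A$. Applying this to $w^{-1}$ gives $S_w\in\mathcal A\mathcal B$.

**Step 3. Small commutators commute.**

All maps now act on the $x$-line. We use the calculation of Itô (1955). Write $u^v=v^{-1}uv$ and $[u,v]=u^{-1}v^{-1}uv$. Let $a,a_1\in\mathcal A$ and $b,b_1\in\mathcal B$ have parameters in $(-\eta,\eta)$. By Step 2, we can write $b^{a_1}=a_2b_2$ and $a^{b_1}=b_3a_3$ with $a_2,a_3\in\mathcal A$ and $b_2,b_3\in\mathcal B$. Since both groups are abelian,
$$
[a,b]^{a_1b_1}=[a,a_2b_2]^{b_1}=[a,b_2]^{b_1}=[b_3a_3,b_2]=[a_3,b_2],
$$
$$
[a,b]^{b_1a_1}=[b_3a_3,b]^{a_1}=[a_3,b]^{a_1}=[a_3,a_2b_2]=[a_3,b_2].
$$
Hence $[a,b]$ commutes with $[a_1^{-1},b_1^{-1}]$. The maps $k(s,t)=[\alpha_s,\beta_t]$ with $|s|,|t|<\eta$ therefore generate an abelian group $N$.

Direct expansion gives
$$
k(s,t)^{\beta_r}=k(s,r)^{-1}k(s,t+r),\qquad k(s,t)^{\alpha_r}=k(s+r,t)\,k(r,t)^{-1}. \tag{5}
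$$
The group $N$ is nontrivial. Otherwise $\alpha_s$ and $\beta_t$ would commute for small $s,t$, hence for all $s,t$, and $\alpha_{s_0}$ would be a translation.

**Step 4. The group $N$ acts transitively.**

Each generator is joined to the identity by the path $k(\tau s,t)$ in $N$, so every orbit is an interval. Take an orbit $J$ with more than one point, and suppose it has a finite endpoint $p$. Every element of $N$ is increasing and preserves $J$, so it fixes $p$.

Let $k$ be a generator. By (5), $k^{\beta_r}\in N$ for all small $r$, so $k$ fixes $p+r$ for all small $r$. Thus $k$ fixes a point of $J$. Since $N$ is abelian and transitive on $J$, the map $k$ fixes all of $J$. This holds for every generator, contradicting the choice of $J$. Hence $J=\mathbb R$.

**Step 5. Conclusion.**

A transitive abelian group of maps acts freely. Hölder's theorem (Ghys, 2001, Section 6) states that, for a group of increasing homeomorphisms acting freely on $\mathbb R$, there are an injective homomorphism $\lambda$ into $(\mathbb R,+)$ and a nondecreasing function $\mu$ such that $\mu(kx)=\mu(x)+\lambda(k)$.

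By transitivity, $\mu$ is strictly increasing and has the same jump at every point, so it is continuous. Its image is both an interval and a coset of $\lambda(N)$, so the image is $\mathbb R$. In the coordinate $\mu$, therefore, $N$ is the group of all translations.

Choose a generator $k(s,t)$ other than the identity. Each of the families $\{k(\tau s,t)\}$ and $\{k(s,\tau t)\}$, $0\le\tau\le1$, covers a nondegenerate interval of translation lengths, and so generates $N$. By (5), $N^{\beta_r}\subset N$ and $N^{\alpha_r}\subset N$ for all small $r$.

A homeomorphism that conjugates every translation to a translation is affine, by Cauchy's equation. Thus, for small $r\ne0$, both $\alpha_r$ and $\beta_r$ are affine in the coordinate $\mu$. They have no fixed points, so they are translations in that coordinate. The two flows therefore commute and $N$ is trivial. This contradiction proves that $f$ is affine. ∎

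### B.3 Two Lemmas for Comparing Models

The first lemma compares two opposite explanations of a pair of variables.

**Lemma 3.** *Suppose that, on $\mathbb R^2$,*
$$
\begin{aligned}
\ell(x,y)&=\rho_1\{y-f(x),E_1(x)\}-\psi\{y-f(x)\}-A(x)\\
&=\rho_2\{x-g(y),E_2(y)\}-\varphi\{x-g(y)\}-B(y).
\end{aligned}\tag{6}
$$
*Here all functions are continuous, $E_1,E_2$ are vector-valued, $\psi,\varphi$ are steep, and $\rho_1,\rho_2$ satisfy (2) with constant $\Gamma$.*

*(a) Either $f$ and $g$ are both constant, or both are affine with nonzero slopes, denoted by $a$ and $b$ respectively.*

*(b) In the second case, suppose $W_1=\exp(\Gamma\|E_1\|-A)$ and $W_2=\exp(\Gamma\|E_2\|-B)$ are integrable. Then $ab\ne1$, and $\psi(t)/t^2$ has a finite positive limit as $|t|\to\infty$.*

*Proof.* (a) Subtract (6) at $(x',y)$ from (6) at $(x,y)$. By (2), expression (3) is bounded for $x,x'$ in a compact set and all $y\in\mathbb R$. The same holds with the roles of the two variables exchanged.

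Suppose one of the functions, say $f$, is nonconstant. If $f(x)\ne f(x')$, the difference of the two $\psi$ terms in (3) tends to infinity in absolute value as $|y|\to\infty$. Since $\varphi$ is continuous, $|g(y)|\to\infty$. So $g$ is nonconstant, and by symmetry $|f(x)|\to\infty$ as $|x|\to\infty$.

Changing the sign of the variable $x$ if necessary, assume that $g(y)\to+\infty$ as $y\to+\infty$. For $x>x'$, we then have $\varphi\{x-g(y)\}-\varphi\{x'-g(y)\}\to-\infty$. The bound on (3) forces $f(x)>f(x')$. Thus $f$ is an increasing homeomorphism of $\mathbb R$, and the symmetric argument shows that $g$ is one too. Proposition 1, applied in each direction, shows that both are affine.

(b) Suppose $ab=1$. The points $P=(0,v)$ and $P'=(-v/a,0)$ have the same value of $y-f(x)$ and the same value of $x-g(y)$. The two lines of (6) give, respectively,
$$
e^{\ell(P')-\ell(P)}\le CW_1(-v/a),\qquad e^{\ell(P)-\ell(P')}\le CW_2(v).
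$$
Hence $W_1(-v/a)+W_2(v)\ge1/C$ for all $v$, contradicting integrability.

So $ab\ne1$, and $v=y-f(x)$ and $w=x-g(y)$ vary freely over $\mathbb R^2$. Computing $\ell(x+t,y+s)-\ell(x+t,y)-\ell(x,y+s)+\ell(x,y)$ from each line of (6) gives
$$
\Delta_{-at}\Delta_s\psi(v)=\Delta_{-bs}\Delta_t\varphi(w)+O(1+|s|+|t|),
$$
uniformly in all variables. Take $t=-s/a$ and $w=0$. There are then numbers $q(s)$ such that
$$
|\Delta_s^2\psi(v)-q(s)|\le Cs\qquad(v\in\mathbb R,\ s\ge1). \tag{7}
$$

For $v\in[0,s)$ and $n\in\mathbb Z$, the quantity $\psi(v+ns)-\psi(v)-n\Delta_s\psi(v)$ is a sum of $n(n-1)/2$ values of $\Delta_s^2\psi$. Hence every limit point of $\psi(t)/t^2$ as $|t|\to\infty$ is within $C/s$ of $q(s)/(2s^2)$. Since $s$ is arbitrary, there is a single finite limit $\kappa$, and $q(s)=2\kappa s^2+O(s)$.

Taking $v=-s$ in (7) gives $\psi(s)+\psi(-s)=2\kappa s^2+O(s)$. Lemma 1 now implies $\kappa>0$. ∎

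For a model (1), put $e_j(x)=h_j(x_j)-f_j(x_{\mathrm{pa}(j)})$. Changing variables one coordinate at a time shows that $X$ has the continuous density
$$
p(x)=\exp\Big[\rho\{e(x)\}-\sum_j\psi_j\{e_j(x)\}\Big]\prod_jh_j'(x_j). \tag{8}
$$
This uses Fubini's theorem and needs no derivative of $f_j$. By continuity, a competitor gives the same function $p$ at every point.

A *sink* is a node without children. The known-link case of the next lemma is a density version of the argument of Wang and Miao (2024).

**Lemma 4.** *Suppose $j$ is a sink of both $G$ and $\tilde G$. Then it has the same parents in both. If $h_j$ is known or $f_j$ is unbounded, then $(\tilde h_j,\tilde f_j)=(ch_j+c',cf_j)$ for some $c>0$ and $c'$.*

*Proof.* Put $z=x_{-j}$, $y=h_j(x_j)$ and $H=\tilde h_j\circ h_j^{-1}$. Write $f,g,\psi,\varphi$ for $f_j,\tilde f_j,\psi_j,\tilde\psi_j$. By (8),
$$
\begin{aligned}
&\rho\{y-f(z),E(z)\}-\psi\{y-f(z)\}\\
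&\qquad=\tilde\rho\{H(y)-g(z),\tilde E(z)\}-\varphi\{H(y)-g(z)\}+\log H'(y)+A(z)
\end{aligned}\tag{9}
$$
for some function $A$, where $E,\tilde E$ collect the other errors. For fixed $z,z'$, it follows that
$$
\psi\{y-f(z)\}-\psi\{y-f(z')\}=\varphi\{H(y)-g(z)\}-\varphi\{H(y)-g(z')\}+O(1) \tag{10}
$$
uniformly in $y$. Letting $y\to\infty$ shows that $f(z)-f(z')$ and $g(z)-g(z')$ have the same sign, or both vanish. Thus $f$ and $g$ depend on the same coordinates.

Suppose $H$ is the identity. Equation (9) at $z=0$ shows that $\psi-\varphi$ is moderate. Then (10) with $z'=0$ shows that $\psi\{y-f(z)\}-\psi\{y-g(z)\}$ is bounded in $y$. Steepness gives $f=g$.

Now suppose $f$ is unbounded. After a change of sign of $X_j$, assume it is unbounded above. The agreement of signs gives $g=F\circ f$, where $F$ is an increasing bijection between two intervals, hence continuous, and $F(0)=0$. Subtracting (9) at two values $y,y'$ shows that
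$$
\psi(y-t)-\psi(y'-t)-\varphi\{H(y)-F(t)\}+\varphi\{H(y')-F(t)\}
$$
is bounded for $y,y'$ in a compact set and $t\ge0$. Since $\psi$ is steep and $\varphi$ is continuous, $F(t)\to\infty$ as $t\to\infty$.

Redefine $F(t)=t$ for $t<0$. Apply Proposition 1 with the steep function $\psi(-\,\cdot)$, the homeomorphisms $H^{-1}$ and $F$, and the variables $H(y)$ and $t$. It shows that $H$ is affine. An affine rescaling of the competitor's equation preserves both assumptions and makes $H$ the identity, which is the case already treated. ∎

### B.4 Proof of Theorem 1

Fix a competitor. If the two graphs have a common sink, apply Lemma 4 and delete that variable. By Lemma 2, both reduced models satisfy the assumptions, and their remaining functions and marginal error densities are unchanged.

If repeated deletion removes all variables, we obtain (i) and the sufficiency in (ii). This always happens when both graphs respect a given order. It therefore suffices, for these claims, to find a critical edge whenever there is no common sink.

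*Choice of a pair.* Let $j$ be a sink of $G$. It has children in $\tilde G$. Fix a topological order of $\tilde G$, and let $m$ be the last of these children. Let $D$ be the set of nodes after $m$, and let $R$ be the set of nodes before $m$ other than $j$. No node of $D$ has $j$ as a parent in $\tilde G$.

The function $f_j$ does not depend on $x_D$. To see this, let $z,z'$ be values of $x_{-j}$ that differ only in $D$. The competitor's errors at $(z,x_j)$ and $(z',x_j)$ differ only in the coordinates in $D$, and those coordinates do not involve $x_j$. By (8) and (2), $\log p(z,x_j)-\log p(z',x_j)$ is bounded in $x_j$. In the true model, it equals
$$
\psi_j\{h_j(x_j)-f_j(z')\}-\psi_j\{h_j(x_j)-f_j(z)\}+O(1).
$$
Steepness gives $f_j(z)=f_j(z')$.

*Reduction to a plane.* Use the coordinates
$$
x=\tilde h_m(x_m),\qquad y=h_j(x_j),\qquad r=x_R,\qquad u=\tilde e_D .
$$
The original variables other than $x_j$ are functions of $(x,r,u)$ alone. Fix $(r,u)$, and let $\ell(x,y)$ be the log density in the new coordinates.

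In the true model, $e_j=y-f(x)$ with $f(x)=f_j\{\tilde h_m^{-1}(x),r\}$, and $E_1=e_{-j}$ depends only on $x$. In the competitor, $\tilde e_m=x-g(y)$ with $g(y)=\tilde f_m\{h_j^{-1}(y),r\}$, and $E_2=\tilde e_{-m}$ depends only on $y$. Thus (6) holds with $\psi=\psi_j$, $\varphi=\tilde\psi_m$ and
$$
A=\sum_{k\ne j}\psi_k(e_k)-\log\frac{\prod_{k\ne j}h_k'(x_k)}{\prod_{k\in D\cup\{m\}}\tilde h_k'(x_k)},\qquad
B=\sum_{k\ne m}\tilde\psi_k(\tilde e_k)-\log\frac{\prod_{k\in R\cup\{j\}}\tilde h_k'(x_k)}{h_j'(x_j)} .
$$
Lemma 3(a) applies for every $(r,u)$, and gives
$$
f_j=a(r)\,\tilde h_m(x_m)+a_0(r).
$$
Since $j$ is a parent of $m$ in $\tilde G$, the function $g$ is nonconstant for $r$ in a nonempty open set. On that set $a(r)\ne0$, so $m\to j$ is an edge of $G$.

*Integrability.* Let $\Gamma$ be valid for both models. The fraction in $A$ is the Jacobian of $(x,r,u)\mapsto e_{-j}$. By Lemma 1,
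$$
\int W_1\,dx\,dr\,du=\prod_{k\ne j}\int e^{\Gamma|t|-\psi_k(t)}\,dt<\infty .
$$
Hence $W_1$ is integrable in $x$ for almost every $(r,u)$. For fixed $(r,u)$, the functions $\Gamma|t|-\tilde\psi_k(t)$ are bounded above, so
$$
W_2(y)\le C\exp\{\Gamma|\tilde e_j|-\tilde\psi_j(\tilde e_j)\}\,\frac{d\tilde e_j}{dy},
$$
which is integrable in $y$. We can therefore choose $(r,u)$ for which Lemma 3(b) applies. It shows that $\epsilon_j$ has tails of normal type, so $m\to j$ is critical.

*Necessity in (ii).* Let $h_j$ be unknown, and let $f_j$ be bounded and nonconstant. Take a link $H$ that differs from the identity, but only on a compact set. Replace $h_j$ by $H\circ h_j$ and keep all other functions.

Only the $j$th error changes. The change $\tilde e_j-e_j$ is bounded, and it vanishes for large $|e_j|$ because $f_j$ is bounded. The new error density at $\tilde e(x)$ is $p_\epsilon\{e(x)\}/H'\{h_j(x_j)\}$. Its logarithm differs from $\log p_\epsilon\{\tilde e(x)\}$ by a bounded continuous function. By Lemma 2, the new model is a competitor. It has $\tilde f_j=f_j$, while $\tilde h_j-h_j$ is nonconstant. Hence equation $j$ is not identified. ∎

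### B.5 Proof of Theorem 2

*Sufficiency.* Suppose some competitor has different functions. Delete common sinks as before. By Lemma 4, the deleted equations agree. We therefore reach a nonempty set of variables with no common sink. This set contains all ancestors in $G$ of its members, and we work within it.

Let $m$ be a sink of $\tilde G$. It has children in $G$. Put $y=x_m$ and
$$
u_k=x_k-\sum_{i\in\mathrm{pa}(k)\setminus\{m\}}f_{ki}(x_i),\qquad k\ne m .
$$
The map $x_{-m}\mapsto u$ is a homeomorphism that preserves volume. We have $e_k=u_k-f_{km}(y)$, where $f_{km}=0$ if $k$ is not a child of $m$. Also $e_m=y-c$, where $c$ depends only on the $u_k$ of the ancestors of $m$.

Take any child $j$ of $m$. Put $x=u_j$ and fix the other $u_k$. The competitor gives the first line of (6), with $\psi=\tilde\psi_m$. The true model gives the second line, with $\varphi=\psi_j$, $g=f_{jm}$ and
$$
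B(y)=\psi_m(y-c)+\sum_{k\ne j,m}\psi_k\{u_k-f_{km}(y)\}. \tag{11}
$$
As in Section B.4, both $W_1$ and $W_2$ are integrable for almost every choice of the other $u_k$. Make such a choice. Lemma 3 shows that $f_{jm}(y)=by$ with $b\neq0$, and that $f$ is affine with slope $a\ne0$, where $ab\ne1$.

This applies to every child of $m$, so $E_2$ is affine in $y$. Taking an increment in $y$ in both lines of (6) now gives
$$
\Delta_s\tilde\psi_m(v)-\Delta_{-bs}\psi_j(w)-\Delta_sB(y)=O(1),
$$
uniformly in $(x,y)$ and $|s|\le1$. Here $v=y-f(x)$ and $w=x-by$ vary freely, and $y=c_0+c_1v+c_2w$ with $c_1c_2\ne0$.

Put $F_s(t)=\Delta_sB(c_0+t)$. Setting $w=0$ and then $v=0$ gives
$$
\Delta_s\tilde\psi_m(v)=F_s(c_1v)+O(1),\qquad \Delta_{-bs}\psi_j(w)=-F_s(c_2w)+O(1).
$$
Consequently $|F_s(t+t')-F_s(t)-F_s(t')|\le C$ for all $t,t'$ and $|s|\le1$. By the theorem of Hyers (1941), a continuous function with this property is within $C$ of a linear function.

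Thus both $\chi=\psi_j$ and $\chi=B$ satisfy $\Delta_s\chi(t)=\lambda_st+O(1)$, uniformly in $t$ and in $s$ near zero. For fixed small $s>0$, summing increments gives $\chi(t)/t^2\to\lambda_s/(2s)$ as $t\to\infty$. Hence $\lambda_s=2\kappa s$ for a constant $\kappa$, and $\chi(t)-\kappa t^2$ is moderate.

So $\psi_j$ is a quadratic plus a moderate function for every child $j$ of $m$. By (11), the same is true of $\psi_m$. The quadratic coefficients are positive by Lemma 1, so all these errors are nearly normal.

Finally, let $j$ be the first child of $m$ in a topological order of $G$. Any other directed path from $m$ to $j$ would pass through an earlier child. The edge $m\to j$ therefore satisfies (a)–(c).

*Necessity.* Let $m\to j$ satisfy (a)–(c), and write $f_j=bx_m+F$, where $F$ does not involve $x_m$. By (c), some topological order places $m$ immediately before $j$. Define
$$
c=\frac{b\sigma_m^2}{\sigma_j^2+b^2\sigma_m^2}\ne0,\qquad
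\tilde\epsilon_j=\epsilon_j+b\epsilon_m,\qquad
\tilde\epsilon_m=\epsilon_m-c\tilde\epsilon_j .
$$
Then
$$
X_j=F+bf_m+\tilde\epsilon_j,\qquad X_m=f_m+c(X_j-F-bf_m)+\tilde\epsilon_m .
$$
With the other equations unchanged, this system is recursive in the order that exchanges $m$ and $j$. It contains the edge $j\to m$.

The change of errors is linear and invertible, so it preserves moderate functions. By the choice of $c$, it turns $e_m^2/\sigma_m^2+e_j^2/\sigma_j^2$ into a positive diagonal quadratic form in $(\tilde e_m,\tilde e_j)$. Lemma 2 shows that the new system is a competitor. ∎

### B.6 Proof of Theorem 3

Let $F$ be the true distribution function. Consider a sequence of models in a fixed class $\mathcal M(k,G')$ whose distribution functions converge uniformly to $F$. By the Arzelà–Ascoli theorem, their functions $f_j,\psi_j,\rho$ converge locally uniformly along a subsequence. The limits retain the three properties that define the class.

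The densities (8) then converge locally uniformly. Integrating over bounded rectangles shows that their limit is the density of $F$. The limiting model therefore belongs to $\mathcal M(k,G')$ and, by Lemma 2, is a competitor. By identification, its functions $f_j$ are the true ones. In particular, a class containing no model that generates $F$ is at positive distance from $F$.

By Condition 1, there is a first pair $(k_*,G_*)$ whose class contains a model generating $F$. That model has graph $G$, so $G\subseteq G_*$, and it also belongs to $\mathcal M(k_*,G)$. The ordering by number of edges gives $G_*=G$.

The inequality of Kiefer (1961) implies
$$
P\{\sqrt n\,\sup|F_n-F|>r\}\le C_d\,e^{-r^2}.
$$
By the Borel–Cantelli lemma, almost surely $\sup|F_n-F|\le n^{-1/2}\log n$ for all large $n$. On this event, $(k_*,G)$ is eventually accepted and the finitely many earlier pairs are eventually rejected. Hence $\hat G=G$ for all large $n$.

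The fitted distribution functions converge uniformly to $F$. By the first part of the proof, every subsequence of the fitted functions has a further subsequence converging locally uniformly to the true functions. The whole sequence therefore converges. ∎
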